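\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\cum}{\mathop{\mathrm{cum}}\nolimits_4}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{\|#1\|_*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A study of the optimality of the universal threshold in the $\ell_1$ recovery: dense signals and weak correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the universal (Donoho--Tanner) threshold of $\ell_1$ recovery can be improved by giving up the rotational symmetry of the sensing matrix. The signal has independent entries with density $\rho$ and equiprobable signs. We first prove that no matrix chosen independently of the signal lowers the threshold by more than $O((1-\rho)^3)$ as $\rho\to1$. The best compression rate over all matrices is therefore $1-\frac2\pi(1-\rho)^2+O((1-\rho)^3)$. We then fix $\rho$ and consider Gaussian matrices whose column covariance has unit diagonal and lies within a small distance $r$ of the identity in operator norm. We find the smallest and the largest threshold in this class up to $O(r^{17/4})$, uniformly in the dimension. A gain of order $r^4$ is possible exactly when $\rho$ is below a critical density $\rho_c\approx0.027$, and the pairwise model of Takeda and Kabashima then gives the largest gain to this order. Above $\rho_c$, the identity is a strict local optimum, up to scale, among blockwise models of any fixed block size.
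\end{abstract}

\section{Introduction}

The $\ell_1$ recovery is the standard decoder of compressed sensing. The number of measurements it needs is known exactly for a matrix with independent Gaussian entries. Much less is known about how many it needs with the best possible matrix.

Consider the measurement $y=Fx^0$, where $F$ is a real $P$-by-$N$ matrix and $P/N$ is the compression rate. The entries of $x^0$ are independent of each other and of $F$, and their signs $\sigma_i$ satisfy
\begin{equation}\label{eq:signal}
\Pr(\sigma_i=1)=\Pr(\sigma_i=-1)=\rho/2,\qquad \Pr(\sigma_i=0)=1-\rho ,
\end{equation}
with $0<\rho<1$. This assumption holds throughout. Recovery succeeds when $x^0$ is the unique solution of
\begin{equation}\label{eq:bp}
\text{minimize }\|x\|_1\quad\text{subject to }Fx=y .
\end{equation}

For i.i.d.\ Gaussian $F$, success sets in at a compression rate $\alpha_0(\rho)$, which was found by counting faces of projected polytopes \cite{D,DT} and by the replica method \cite{KWT}. The same curve was observed for many other ensembles \cite{DTu} and is called the universal threshold. It has been proved for large classes of matrices with independent entries \cite{BLM,OT}, and recently for all matrices whose centered row-space projection has columns of $\ell_4$ norm $O(N^{-1/4})$ \cite{Chen}.

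Takeda and Kabashima related this universality to rotational symmetry, and broke the symmetry by correlating the columns of $F$ \cite{TK10,TK}. In \cite{TK} the columns are correlated in pairs with coefficient $r$. Their replica calculation gives a threshold that hardly moves for small $r$, and that rises from $0.831$ to $0.836$ at $\rho=0.5$, $r=0.9$. Huang \cite{Huang} later obtained a threshold formula for a class of well-conditioned covariances, and found curves on both sides of $\alpha_0$ for $r=\pm0.9$. That difference requires unbalanced signs, since under (\ref{eq:signal}) the threshold is even in $r$.

These works evaluate given ensembles. This article optimizes over the ensemble, and gives asymptotically sharp answers in two regimes. For $\rho\to1$ we show that the Gaussian value $1-\alpha_0\sim\frac2\pi(1-\rho)^2$ cannot be improved by any matrix, including its constant (Theorem~\ref{th:dense}). For fixed $\rho$ we obtain the leading deviation from $\alpha_0$ for every covariance close to the identity, with no assumption on its structure or size (Theorem~\ref{th:weak}). The coefficient that decides whether weak correlation can help is
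\begin{equation}\label{eq:c}
c(\rho)=\frac{\alpha_0^2\tau_0^2}{12}\bigl\{3(1-\alpha_0)-\tau_0^2\bigr\},
\end{equation}
where $\tau_0$ is the optimal soft threshold. It changes sign once, and where it is negative the pairwise model of \cite{TK} is extremal to leading order. We know of no earlier proof that $\alpha_0$ is asymptotically optimal among all matrices, and of no earlier extremal result over covariances of this kind. The replica method is not used.

Section~\ref{sec:over} recalls the threshold formula for Gaussian matrices. Section~\ref{sec:dense} proves the bound for arbitrary matrices. Section~\ref{sec:weak} expands the threshold under weak correlation, and Section~\ref{sec:block} finds the extremal deformations. Section~\ref{sec:sum} lists what remains open.

\section{Overview of the threshold formula}\label{sec:over}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\varphi$ for the standard normal density, and $H(t)=\int_t^\infty\varphi$. Put $\ell_i(t)=\sigma_it$ if $\sigma_i\ne0$ and $\ell_i(t)=|t|$ otherwise. Then $\ell(v)=\sum_i\ell_i(v_i)$ is the directional derivative of the $\ell_1$ norm at $x^0$. Recovery succeeds if and only if
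\begin{equation}\label{eq:nsp}
\ell(v)>0\quad\text{for every nonzero }v\in\ker F .
\end{equation}
We use the Efron--Stein inequality in the form $\Var Z\le\sum_j\E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ is obtained by resampling the $j$th independent input \cite[Theorem 3.1]{BLMbook}.

The deformed ensemble of \cite{TK} is $F=R_{\rm r}^{1/2}\,\Xi\,R^{1/2}$, where $\Xi$ is i.i.d.\ centered Gaussian and $R_{\rm r},R$ are positive definite. The factor $R_{\rm r}$ does not affect $\ker F$. For $h\sim\mathcal N(0,R)$ independent of $\sigma$, define
\begin{equation}\label{eq:J}
L=\max_{v\in\Real^N}\{2h^Tv-v^TRv-2\tau\ell(v)\},\qquad
J(\tau)=\frac{\E L}{N},\qquad \alpha(R)=\min_{\tau\ge0}J(\tau).
\end{equation}
The function $J$ is convex, and $\alpha(R)$ is unchanged when $R$ is multiplied by a positive number. If $R$ consists of identical diagonal blocks $R_B$, then $\alpha(R)=\alpha(R_B)$. The next statement is a standard consequence of \cite{ALMT}.

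\begin{proposition}\label{pr:thr}
Let the eigenvalues of $R=R_N$ stay in a compact subset of $(0,\infty)$, and fix $\delta>0$. As $N\to\infty$, the success probability tends to one if $P/N\ge\alpha(R)+\delta$, and to zero if $P/N\le\alpha(R)-\delta$.
\end{proposition}

\begin{IEEEproof}
Theorems II and 4.3 of \cite{ALMT} concern the recovery of $x\ne0$ by minimizing a norm $\mathcal M$ under $P$ i.i.d.\ Gaussian measurements. They give a number $d$ such that the success probability tends to one or zero as $(P-d)/\sqrt N\to\pm\infty$, and
\[
0\le\inf_{\tau\ge0}\E\,\mathrm{dist}^2(g,\tau\partial\mathcal M(x))-d\le\frac{2|x|}{\mathcal M(x)}\max_{s\in\partial\mathcal M(x)}|s|,\qquad g\sim\mathcal N(0,I).
\]
Take $\mathcal M(x)=\|R^{-1/2}x\|_1$ and $x=R^{1/2}\sigma$. By duality the squared distance is $L$. With probability tending to one $\sigma$ has at least $\rho N/2$ nonzero entries, and the right side is then $O(1)$.

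It remains to compare $J$ with $J_\sigma=\E[L\mid\sigma]/N$. The maximizer $v$ satisfies $v^TRv=L$, and changing $\sigma_j$ lowers $L$ by at most $4\tau|v_j|$. Hence $\Var J_\sigma(\tau)=O(1/N)$ for bounded $\tau$. On the event above, $\sqrt{J_\sigma}$ and $\sqrt J$ are uniformly Lipschitz in $\tau$ and grow at least linearly. A finite grid of values of $\tau$ now shows that $\min J_\sigma-\min J\to0$ in probability.
\end{IEEEproof}

For $R=I$ the maximizer has coordinates $\eta(h_i)$, where $\eta(t)=t-\tau\sigma_i$ if $\sigma_i\ne0$, and $\eta(t)=\mathrm{sgn}(t)(|t|-\tau)_+$ otherwise. For a standard normal $g$ put
\begin{align*}
a(\tau)&=\E\eta'(g)=\E[g\eta(g)]=\rho+2(1-\rho)H(\tau),\\
q(\tau)&=\E\eta(g)^2=(1+\tau^2)a(\tau)-2(1-\rho)\tau\varphi(\tau).
\end{align*}
Then $q'=2\tau a-4(1-\rho)\varphi$ and $q''=2a$. The minimizer $\tau_0$ of $q$ and the universal threshold $\alpha_0=\alpha(I)$ therefore satisfy
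\begin{equation}\label{eq:DT}
\alpha_0=q(\tau_0)=a(\tau_0),\qquad \alpha_0\tau_0=2(1-\rho)\varphi(\tau_0).
\end{equation}
Let $\epsilon=1-\rho$ and $\kappa=\sqrt{2/\pi}$. As $\epsilon\to0$, these equations give $\tau_0=O(\epsilon)$ and $1-\alpha_0=\epsilon(1-2H(\tau_0))=O(\epsilon^2)$. Substituting back gives $\tau_0=\kappa\epsilon+O(\epsilon^3)$ and
\begin{equation}\label{eq:DTdense}
\alpha_0=1-\frac2\pi\epsilon^2+O(\epsilon^4).
\end{equation}

\section{Lower bound for arbitrary matrices: dense signals}\label{sec:dense}

We test (\ref{eq:nsp}) with the projection of $-\sigma$ onto $\ker F$. Its coordinates are sums of random signs. If they were Gaussian, their mean absolute values would produce the constant in (\ref{eq:DTdense}), as in the $2/\pi$ theorem for Boolean functions \cite{KKMO}. For a general matrix a few signs may dominate each sum, and the mean absolute value can be larger. We show that a dominant sign always loses at least as much through the diagonal of the projection as it gains in this way.

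The gain is controlled by the following lemma. Estimates in terms of the largest coefficient appear in \cite{KST,Yu}. Here we need a bound that charges each coefficient separately, with constant one in front of $K$. The Fourier argument follows Haagerup \cite{Haa}.

\begin{lemma}\label{le:kh}
Let $s_j$ be finitely many independent uniform signs, and let $\theta_j=a_j^2<1$ satisfy $\sum_j\theta_j\le1$. Then
\[
\Bigl(\E\Bigl|\sum_ja_js_j\Bigr|\Bigr)^2\le\frac2\pi(1+K),\qquad K=\sum_j\frac{\theta_j^2}{1-\theta_j}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $a_j>0$ and $\sum\theta_j=1$. Indeed, filling the missing variance with $m$ equal coefficients does not decrease the left side, and changes $K$ by $o(1)$ as $m\to\infty$. Let $S=\sum a_js_j$. If $K\ge\pi/2-1$, the bound $\E|S|\le1$ suffices. Otherwise $K<0.571$, so every $\theta_j\le0.53$. We have
\[
\E|S|-\kappa=\frac2\pi\int_0^\infty\frac{\Lambda(t)}{t^2}\,dt,\qquad \Lambda(t)=e^{-t^2/2}-\prod_j\cos(a_jt).
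\]
On $[0,\pi/2]$ one has $0\le\cos s\le e^{-s^2/2}\le\cos s+s^4/12$. If all $a_jt\le\pi/2$, the numbers $w_j=e^{\theta_jt^2/2}\cos(a_jt)$ lie in $[0,1]$, and $1-\prod w_j\le\sum(1-w_j)$ gives
\[
\Lambda(t)\le\sum_j\frac{\theta_j^2t^4}{12}e^{-(1-\theta_j)t^2/2}.
\]
For the other values of $t$ we use $\prod|\cos(a_jt)|\le\sum\theta_j|\cos(a_jt)|^{1/\theta_j}$. The terms with $a_jt\le\pi/2$ add up to at most $e^{-t^2/2}$, so
\[
\Lambda(t)\le\sum_{j:\,a_jt>\pi/2}\bigl\{2e^{-t^2/2}+\theta_j|\cos(a_jt)|^{1/\theta_j}\bigr\}.
\]
Thus a coefficient with $\theta_j=\theta$ contributes three terms to the bound on $\E|S|/\kappa-1$. With $T=\pi/(2\sqrt\theta)$, the first two are
\begin{align*}
\frac{\kappa\theta^2}{12}\int_0^\infty t^2e^{-(1-\theta)t^2/2}dt&=\frac{\theta^2}{12(1-\theta)^{3/2}},\\
2\kappa\int_T^\infty\frac{e^{-t^2/2}}{t^2}dt&\le\frac{16\kappa}{\pi^3}\theta^{3/2}e^{-\pi^2/(8\theta)}\le0.11\,\theta^3 .
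\end{align*}
The last inequality holds because $\theta^{-3/2}e^{-\pi^2/(8\theta)}$ increases on $(0,0.53]$ and is below $0.26$ at the endpoint. By periodicity and $\sum_{m\in\mathbb Z}(s+m\pi)^{-2}=\sin^{-2}s$, the third term is
\[
\kappa\theta^{3/2}\int_0^{\pi/2}(\cos s)^{1/\theta}\Bigl(\frac1{\sin^2s}-\frac1{s^2}\Bigr)ds\le\theta^2\Bigl(\frac13+0.11\,\theta\Bigr).
\]
Here we used $(\cos s)^{1/\theta}\le e^{-s^2/(2\theta)}$ and $\sin^{-2}s-s^{-2}\le\frac13+0.11s^2$. The latter need only be checked at $s=\pi/2$, since its left side is a series in $s^2$ with positive coefficients and constant term $\frac13$.

As $(1-\theta)^{-1/2}\le1+\theta$ for $\theta\le0.53$, the three terms sum to at most
\[
\frac{\theta^2}{1-\theta}\Bigl\{\frac{1+\theta}{12}+\frac{1-\theta}3+0.22\,\theta\Bigr\}\le\frac5{12}\,\frac{\theta^2}{1-\theta}.
\]
So $\E|S|\le\kappa(1+5K/12)$. Finally, $(1+5K/12)^2\le1+K$ for $K\le24/25$.
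\end{IEEEproof}

Now fix any matrix $F$. Let $\Pi$ be the orthogonal projection onto $\ker F$, and write $p_i=\Pi_{ii}$ and $n=\sum p_i\ge N-P$. Put
\[
U=|\Pi\sigma|^2,\qquad Z=\sum_{i:\,\sigma_i=0}|(\Pi\sigma)_i| .
\]
Since $\ell(-\Pi\sigma)=Z-U$, success implies $Z\ge U$. We have $\E U=\rho n$, and by Jensen's inequality
\[
\E Z=\epsilon\sum_i\E\Bigl|\sum_{j\ne i}\Pi_{ij}\sigma_j\Bigr|\le\epsilon\sum_i\E|S_i|,\qquad S_i=\sum_{j\ne i}\Pi_{ij}s_j .
\]
A projection satisfies $\Pi_{ij}^2\le p_ip_j$ and $\sum_{j\ne i}\Pi_{ij}^2=p_i(1-p_i)$. Indices with $p_i\in\{0,1\}$ have no nonzero off-diagonal entries and can be omitted from the next two displays. Apply Lemma~\ref{le:kh} to $S_i/\sqrt{p_i}$, for which $\theta_j=\Pi_{ij}^2/p_i\le p_j$. It gives
\[
(\E|S_i|)^2\le\kappa^2\Bigl(p_i+\sum_{j\ne i}\frac{\Pi_{ij}^2\,p_j}{1-p_j}\Bigr)=\kappa^2(p_i^2+m_i),\qquad m_i=\sum_{j\ne i}\frac{\Pi_{ij}^2}{1-p_j}.
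\]
When we sum over $i$ first, the factors $1-p_j$ cancel exactly, and $\sum_im_i\le\sum_jp_j=n$. By the Cauchy--Schwarz inequality,
\[
\E Z\le\kappa\epsilon\sum_i(p_i+\sqrt{m_i})\le\kappa\epsilon(n+\sqrt{Nn}).
\]
With $\nu=n/N$, we obtain
\begin{equation}\label{eq:gap}
\E(U-Z)\ge N\,t(\nu),\qquad t(\nu)=(\rho-\kappa\epsilon)\nu-\kappa\epsilon\sqrt\nu .
\end{equation}

Next we bound the fluctuations. Convexity gives $U-U^{(j)}\le4|(\Pi\sigma)_j|$, so $\Var U\le16N$. Let $w_i=\mathrm{sgn}((\Pi\sigma)_i)\mathbf 1\{\sigma_i=0\}$, and let $\sigma'$ be $\sigma$ with its $j$th entry resampled. Then $Z=w^T\Pi\sigma$ and $Z^{(j)}\ge\sum_{i\ne j}w_i(\Pi\sigma')_i$, whence
\[
Z-Z^{(j)}\le2|(\Pi w)_j|+|(\Pi\sigma)_j|+2 .
\]
It follows that $\Var Z\le25N$ and $\Var(U-Z)\le81N$. The function $t$ increases wherever it is positive. Chebyshev's inequality and (\ref{eq:gap}), together with (\ref{eq:DTdense}), now prove our first main result.

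\begin{theorem}\label{th:dense}
Let $\alpha<1$ satisfy $t(1-\alpha)>0$. For every real matrix with $N$ columns and at most $\alpha N$ rows, (\ref{eq:bp}) recovers the signal (\ref{eq:signal}) with probability at most $81/(N\,t(1-\alpha)^2)$.

Consequently, let $\alpha_*(\rho)$ be the infimum of the compression rates at which some sequence of matrices has success probability not tending to zero. For $\rho>\kappa\epsilon$,
\[
1-\frac2\pi\Bigl(\frac{\epsilon}{\rho-\kappa\epsilon}\Bigr)^2\le\alpha_*(\rho)\le\alpha_0(\rho).
\]
In particular $\alpha_0-\alpha_*=O(\epsilon^3)$ and $\alpha_*=1-\frac2\pi\epsilon^2+O(\epsilon^3)$ as $\epsilon=1-\rho\to0$.
\end{theorem}

Random matrices are covered by conditioning on $F$. The theorem can also be read with $\ker F$ as a real linear code \cite{CT}. The highest rate at which $\ell_1$ decoding corrects random errors of density $1-\epsilon$ with equiprobable signs is $\frac2\pi\epsilon^2+O(\epsilon^3)$.

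\section{Deformed problem: weak correlation}\label{sec:weak}

We now fix $\rho$ and return to (\ref{eq:J}), with $\|R-I\|\le r$. In this section $r$ is small in terms of $\rho$, and implied constants depend on $\rho$ only. In particular they do not depend on $N$. We abbreviate $\alpha=\alpha_0$ and $\beta=1-\alpha_0$, and write $\av{\cdot}$ for the average over the index $i$. The result will involve two quantities:
\begin{equation}\label{eq:DV}
\Delta=\frac1N\sum_{i\ne j}R_{ij}^4,\qquad V=\av{u_i^2}-\av{u_i}^2,\quad\text{where }u_i=R_{ii}-\alpha_0\sum_{j\ne i}R_{ij}^2 .
\end{equation}

\subsection{Change of variables}

We first remove the linear response of each coordinate. This idea comes from the adaptive TAP method \cite{OW} and orthogonal AMP \cite{MP}. The expansion that follows is in the spirit of Plefka's \cite{Pl}.

We seek $\Gamma=\mathrm{diag}(\gamma_i)$ such that, with $\tilde R=\Gamma^{-1/2}R\Gamma^{-1/2}$, the matrix $W=(\beta I+\alpha\tilde R)^{-1}$ has unit diagonal. Let $M_{(i)}$ be $\beta\Gamma+\alpha R$ without its $i$th row and column, and let $o_i=(R_{ji})_{j\ne i}$. By the Schur complement formula, the requirement is
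\[
\gamma_i=R_{ii}-\alpha\,o_i^TM_{(i)}^{-1}o_i .
\]
Since $|o_i|\le r$, the right side maps $[1-2r,1+2r]^N$ continuously into itself. Brouwer's theorem gives a solution, and it satisfies
\begin{equation}\label{eq:gamma}
\gamma_i=u_i+O(r^3).
\end{equation}
The symmetric matrix $A=(I-W)/\alpha=W(\tilde R-I)$ has zero diagonal. It differs from the off-diagonal part of $R$ by $O(r^2)$ in operator norm. Therefore $\|A\|=O(r)$ and $N^{-1}\sum A_{ij}^4=\Delta+O(r^5)$.

Rescaling $v$ in (\ref{eq:J}) replaces $R$ by $\tilde R$, also as the covariance of $h$, and replaces $\tau\ell$ by $\sum\tau_i\ell_i$ with $\tau_i=\tau\gamma_i^{-1/2}$. For now we assume $|\tau-\tau_0|\le6\tau_0r$, so that
\[
\delta_i=|\tau_i-\tau_0|=O(r),\qquad D=\av{\delta_i^2}^{1/2}=O(r).
\]
Let $\eta_i$ be $\eta$ with parameters $\tau_i,\sigma_i$, and put
\[
f_i(t)=\eta_i(t)-\alpha t,\qquad G_i(t)=\tfrac12\bigl(\eta_i(t)^2-\alpha t^2\bigr).
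\]
Then $G_i'=f_i$. The function $f_i$ is piecewise linear with slopes in $\{-\alpha,\beta\}$, and can have kinks only at $\pm\tau_i$. These functions act on vectors coordinatewise.

Let $v$ be the maximizer, $w=h-\tilde Rv$ and $y=v+w$. Optimality gives $v=\eta(y)$, and homogeneity of $\ell_i$ gives $L=h^Tv-v^Tw$. Set $m^*=f(y)=v-\alpha y$ and $\xi=Wh$. Then
\[
\xi=y+Am^*,\qquad v=\alpha\xi+Wm^*,\qquad y^Tm^*-v^Tw=2\sum_iG_i(y_i).
\]
These identities yield $L=\alpha h^TWh+\Phi(m^*)$, where
\[
\Phi(m)=2\sum_iG_i\bigl(\xi_i-(Am)_i\bigr)+m^TAm .
\]
Since $W\tilde R=I+\beta A$ has trace $N$, we arrive at the exact formula
\begin{equation}\label{eq:exact}
J(\tau)=\alpha+\frac1N\E\Phi(m^*),\qquad m^*=f(\xi-Am^*).
\end{equation}
The covariance of $\xi$ is $(I+\beta A)(I-\alpha A)$. Taking its symmetric square root, we write $\xi=(I+B)g$ with $g\sim\mathcal N(0,I)$ and
\[
(I+B)^2=I+(\beta-\alpha)A-\alpha\beta A^2,\qquad \|B-(\tfrac12-\alpha)A\|=O(r^2).
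\]

\subsection{Single-site quantities}

The pairs $\omega_i=(g_i,\sigma_i)$ are independent, and each has the same law as its negative. Define
\[
x_i=f_i(g_i),\qquad \chi_i=f_i'(g_i),\qquad \zeta_i=g_i/2-\eta_i(g_i).
\]
The variables $x_i$ and $\zeta_i$ are odd in $\omega_i$, and $\chi_i$ is even. We call this the parity rule. By (\ref{eq:DT}),
\begin{equation}\label{eq:site}
\bar\chi_i:=\E\chi_i=\E[g_ix_i]=O(\delta_i),\qquad \E x_i^2=\alpha\beta+O(\delta_i).
\end{equation}
Put $\tilde\chi_i=\chi_i-\bar\chi_i$ and $b=\alpha\tau_0^2=2(1-\rho)\tau_0\varphi(\tau_0)$. Up to errors $O(r)$,
\begin{equation}\label{eq:mom}
\E\chi_i^2=\alpha\beta,\qquad \E[\chi_i\zeta_i^2]=b/4,\qquad \cum\zeta_i=b/2,
\end{equation}
where $\cum$ is the fourth cumulant.

These moments are smooth in $\tau_i$, so it suffices to verify (\ref{eq:mom}) at $\tau_i=\tau_0$. Write $\zeta^2=g^2/4-\lambda$ with $\lambda=\eta(g)(g-\eta(g))$. Then $\E\lambda=a-q=0$. Wherever $\eta(g)\ne0$ we have $|g-\eta(g)|=\tau_0$ and $\chi=\beta$, so $\E\lambda^2=b$ and $\E[\chi\lambda]=0$. Gaussian integration by parts gives $\E[g^2\lambda]=\E[g^2\chi]=b$. Hence $\E[\chi\zeta^2]=b/4$, $\E\zeta^2=1/4$ and $\E\zeta^4=3/16+b/2$. Finally $\chi+\alpha$ is a Bernoulli variable with mean $\alpha$.

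\subsection{Reduction to three terms}

Products of vectors such as $\chi Y$ are taken coordinatewise, and $\nn u=(\E|u|^2/N)^{1/2}$. Let
\[
X=Bg-Ax,\qquad Y=A\zeta,\qquad T=A(\chi Y),\qquad z=g+X,\qquad d=f(z)-x .
\]
Note that $Y_i$ is independent of $\omega_i$. Sums of independent centered sub-Gaussian variables satisfy, for each fixed $p$,
\[
\E|X_i|^p+\E|Y_i|^p=O(r^p),\qquad \E|X_i-Y_i|^p=O(r^{2p}).
\]
We also have $\E T_i^4=O(r^8)$. To see this, write $T_i$ as four times the average of $\sum_{j\in\mathcal I,\,l\notin\mathcal I}A_{ij}\chi_jA_{jl}\zeta_l$ over a uniformly random subset $\mathcal I$. Given $\mathcal I$ and the $\omega_j$ with $j\in\mathcal I$, this sum is linear in the remaining $\zeta_l$, with a coefficient vector of norm $O(r^2)$.

To deal with the kinks, put $k_i=\bigl||g_i|-\tau_i\bigr|$, which has a bounded density. The remainder $e_i(s)=f_i(g_i+s)-x_i-\chi_is$ satisfies $e_i(0)=0$ and
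\begin{equation}\label{eq:kink}
|e_i(s)-e_i(s')|\le|s-s'|\,\mathbf 1\{k_i\le|s|+|s'|\}.
\end{equation}
The event $\mathcal E_i=\{k_i\le|X_i|+|Y_i|+|T_i|\}$ has probability $O(r)$. Indeed, it implies $k_i\le2|Y_i|+2r$, or $|X_i-Y_i|>r$, or $|T_i|>r$. Let $e$ be the vector with entries $e_i(Y_i)$. Then (\ref{eq:kink}) gives the first estimate below by independence, and the second by the Cauchy--Schwarz inequality on $\mathcal E_i$. The third follows from the first two:
\begin{equation}\label{eq:d}
\nn e=O(r^{3/2}),\qquad \nn{d-\chi X-e}=O(r^{9/4}),\qquad \nn{Ad-T}=O(r^{5/2}).
\end{equation}

The map $m\mapsto f(\xi-Am)$ is an $O(r)$-contraction that sends $x$ to $x+d$. As $\nn d=O(r)$, we get $\nn{x+d-m^*}=O(r^2)$. The gradient $\nabla\Phi(m)=2A(m-f(\xi-Am))$ vanishes at $m^*$ and is $O(r)$-Lipschitz. So replacing $m^*$ by $x+d$ in (\ref{eq:exact}) costs $O(r^5)$.

With $Q_i(s)=G_i(z_i-s)-G_i(z_i)+sf_i(z_i)$, direct expansion gives
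\[
\Phi(x+d)=2\sum_iG_i(z_i)+x^TAx-d^TAd+2\sum_iQ_i((Ad)_i).
\]
Here $\E x^TAx=0$. Since $|Q_i'(s)|\le|s|$, replacing $Ad$ by $T$ in the last sum changes its mean by $O(r^{9/2})N$. Moreover $|2Q_i(T_i)-\chi_iT_i^2|\le T_i^2\mathbf 1_{\mathcal E_i}$, which has mean $O(r^{9/2})$. Thus
\begin{equation}\label{eq:three}
J(\tau)=\alpha+J_1+J_2-J_3+O(r^{9/2}),
\end{equation}
where $J_1=2\av{\E G_i(z_i)}$, $J_2=\av{\E[\chi_iT_i^2]}$ and $J_3=N^{-1}\E d^TAd$.

\subsection{Evaluation of the three terms}

\emph{First term.} Put $X_{ij}=B_{ij}g_j-A_{ij}x_j$. Then $z_i=(1+B_{ii})g_i+\sum_{j\ne i}X_{ij}$ is a sum of independent symmetric variables and is independent of $\sigma_i$. The function $\psi_i(s)=\E G_i((1+B_{ii})g_i+s)$ has
\[
\psi_i''(s)=\rho-\alpha+(1-\rho)\Bigl\{H\Bigl(\frac{\tau_i-s}{1+B_{ii}}\Bigr)+H\Bigl(\frac{\tau_i+s}{1+B_{ii}}\Bigr)\Bigr\}.
\]
So $\psi_i^{(4)}(s)=b+O(r+|s|)$, and $\psi_i^{(6)}$ is bounded. Following Lindeberg, replace the $X_{ij}$ with $j\ne i$ one at a time by Gaussian variables of equal variance. Odd moments vanish, and Taylor's formula gives
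\[
\E G_i(z_i)=\E G_i(\sqrt{s_i}\,g_i)+\frac b{24}\sum_{j\ne i}\cum X_{ij}+O(r^5),\qquad s_i=\Var z_i .
\]
Since $X_{ij}=A_{ij}\zeta_j+(B-(\frac12-\alpha)A)_{ij}g_j$, the sum of cumulants is $\frac b2\sum_jA_{ij}^4+O(r^5)$. For the variance, (\ref{eq:site}) gives
\[
s_i-1=\sum_j\bigl\{A_{ij}^2(\E x_j^2-\alpha\beta)-2A_{ij}B_{ij}\bar\chi_j\bigr\}=O\Bigl(\sum_j(A_{ij}^2+B_{ij}^2)\delta_j\Bigr).
\]
Hence $s_i-1=O(r^3)$ and $\av{|s_i-1|}=O(r^2D)$. The function $s\mapsto2\E G_i(\sqrt s\,g_i)$ equals $q(\tau_i)-\alpha$ at $s=1$. Its derivative is $a(\tau_i/\sqrt s)-\alpha$, which is $O(r)$ between $1$ and $s_i$. Therefore
\begin{equation}\label{eq:J1}
J_1=\av{q(\tau_i)}-\alpha+\frac{b^2}{24}\Delta+O(r^5+r^3D).
\end{equation}

\emph{Second term.} Replacing $\chi$ by $\tilde\chi$ everywhere in $J_2$ costs $O(r^5)$ and leaves
\[
\frac1N\sum_{i,j,k,l,m}A_{ij}A_{jk}A_{il}A_{lm}\,\E[\tilde\chi_i\tilde\chi_j\tilde\chi_l\zeta_k\zeta_m].
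\]
Parity forces $k=m$. Because $A$ has zero diagonal and the $\tilde\chi$ are centered, a nonzero term must also have $k=i$ and $j=l$. By (\ref{eq:mom}),
\begin{equation}\label{eq:J2}
J_2=\frac{\alpha\beta b}4\Delta+O(r^5).
\end{equation}

\emph{Third term.} By (\ref{eq:d}),
\begin{equation}\label{eq:split}
J_3=\frac1N\E\bigl[(\chi X)^TA(\chi X)+2e^TA(\chi Y)+e^TAe\bigr]+O(r^{17/4}).
\end{equation}
For $i\ne j$, the mean of $\tilde\chi_i\tilde\chi_jX_{ik}X_{jl}$ vanishes, by parity if $k\ne l$ and by centering if $k=l$. Since $\nn{\bar\chi X}=O(rD)$, the first part of (\ref{eq:split}) is $O(r^3D)$.

For the other two parts, introduce the deterministic functions $\bar e_i(s)=\E e_i(s)$ and $n_i(s)=\E[\zeta_ie_i(s)]$. Both vanish at zero together with their first derivatives. With the Lipschitz function $\varpi_i(t)=\{t/2-\mathrm{sgn}(t)(|t|-\tau_i)_+\}\varphi(t)$, we have
\[
\bar e_i''(s)=(1-\rho)\{\varphi(\tau_i-s)-\varphi(\tau_i+s)\},\qquad
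n_i''(s)=(1-\rho)\{\varpi_i(\tau_i-s)+\varpi_i(\tau_i+s)\}.
\]
It follows that, for all real $s$,
\begin{equation}\label{eq:en}
\bar e_i'(s)=O(s^2),\qquad \bar e_i(s)=O(|s|^3),\qquad n_i(s)=\tfrac b4s^2+O(rs^2+|s|^3).
\end{equation}
For $i\ne j$ let $Y_i^j=Y_i-A_{ij}\zeta_j$, which is independent of $(\omega_i,\omega_j)$. Averaging over $\omega_i$ gives
\[
\E[e_i(Y_i)\chi_jY_j]=\E[\bar e_i(Y_i)\chi_jY_j^i]+A_{ij}\E[n_i(Y_i)\chi_j].
\]
In the first mean on the right, $Y_j^i$ may be replaced by $Y_j$, because $\zeta_i$ is centered and independent of the other factors. These terms then sum to $\E[\bar e(Y)^TA(\chi Y)]=O(r^5)N$. For the second mean we use
\[
\E[\chi_jY_i^2]=\bar\chi_j\E(Y_i^j)^2+A_{ij}^2\E[\chi_j\zeta_j^2]=\tfrac b4A_{ij}^2+O(r^3).
\]
By (\ref{eq:en}), the second part of (\ref{eq:split}) is thus $\frac{b^2}8\Delta+O(r^5)$.

For the last part, put $\vartheta_{ij}=e_i(Y_i)-e_i(Y_i^j)$, so that $|\vartheta_{ij}|\le|A_{ij}\zeta_j|$. Decompose
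\[
e_i(Y_i)e_j(Y_j)=e_i(Y_i)e_j(Y_j^i)+e_i(Y_i^j)\vartheta_{ji}+\vartheta_{ij}\vartheta_{ji}.
\]
Averaging over $\omega_i$, the first product has mean
\[
\E[\bar e_i(Y_i)e_j(Y_j^i)]=\E[\bar e_i(Y_i)e_j(Y_j)]+O(r^3|A_{ij}|).
\]
Averaging over $\omega_j$, the second has mean
\[
\E\bigl[e_i(Y_i^j)\{\bar e_j(Y_j)-\bar e_j(Y_j^i)\}\bigr]=O(r^3|A_{ij}|).
\]
By (\ref{eq:kink}), the third product vanishes unless $k_i\le2|Y_i^j|+|A_{ij}\zeta_j|$ and $k_j\le2|Y_j^i|+|A_{ij}\zeta_i|$. Since $|\zeta_i|=O(1+k_i)$, adding these inequalities gives
\[
k_i+k_j\le\Theta:=C(r+|Y_i^j|+|Y_j^i|)
\]
for a constant $C$. The variables $k_i,k_j,\Theta$ are independent. Hence
\[
\E|\vartheta_{ij}\vartheta_{ji}|=O\bigl(A_{ij}^2\,\E[(1+\Theta)^2\Theta^2]\bigr)=O(r^3|A_{ij}|).
\]
Multiplying by $A_{ij}$ and summing gives $\E e^TAe=\E[\bar e(Y)^TAe]+O(r^5)N=O(r^5)N$. Altogether,
\begin{equation}\label{eq:J3}
J_3=\frac{b^2}8\Delta+O(r^{17/4}+r^3D).
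\end{equation}

\subsection{Minimization over $\tau$}

The total coefficient of $\Delta$ in (\ref{eq:three}) is $b^2/24+\alpha\beta b/4-b^2/8$, which is $c(\rho)$ of (\ref{eq:c}). Also $\av{q(\tau_i)}=\alpha+\alpha D^2(1+O(r))$ and $r^3D\le rD^2+r^5$. Combining (\ref{eq:J1}), (\ref{eq:J2}) and (\ref{eq:J3}), we find
\[
J(\tau)=\alpha+\alpha D^2(1+O(r))+c(\rho)\Delta+O(r^{17/4})\qquad\text{for }|\tau-\tau_0|\le6\tau_0r .
\]
We have $D\le2\tau_0r$ at the center of this interval and $D\ge3\tau_0r$ at its ends. By convexity, the global minimum of $J$ lies inside. The quadratic function $D^2=\av{(\tau\gamma_i^{-1/2}-\tau_0)^2}$ is also minimized inside, with value
\[
\tau_0^2\,\frac{\av{\gamma_i^{-1}}-\av{\gamma_i^{-1/2}}^2}{\av{\gamma_i^{-1}}}
=\frac{\tau_0^2}4(1+O(r))\bigl(\av{\gamma_i^2}-\av{\gamma_i}^2\bigr)=\frac{\tau_0^2}4V+O(rV+r^5).
\]
The first equality follows by writing a variance as an average of squared differences, and the second from (\ref{eq:gamma}). This proves our second main result.

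\begin{theorem}\label{th:weak}
For every $\rho\in(0,1)$ there are $r_0,C>0$ with the following property. For every $N$ and every symmetric $N$-by-$N$ matrix $R$ with $\|R-I\|\le r\le r_0$,
\[
\Bigl|\alpha(R)-\alpha_0-c(\rho)\Delta-\frac{\alpha_0\tau_0^2}4V\Bigr|\le C\,(rV+r^{17/4}),
\]
where $c(\rho)$ is given by (\ref{eq:c}) and $\Delta,V$ by (\ref{eq:DV}).
\end{theorem}

The term in $V$ measures an imbalance among the effective column norms, and it never lowers the threshold. The term in $\Delta$ measures how strongly the correlation is concentrated on individual entries.

\section{Example of extremal deformation: blockwise model}\label{sec:block}

The model of \cite{TK} has blocks $R_B=\left(\begin{smallmatrix}1&r\\ r&1\end{smallmatrix}\right)$. For $r>0$ it has $\Delta=r^4$ and $V=0$, so its threshold is
\begin{equation}\label{eq:pair}
\alpha_0+c(\rho)r^4+O(r^{17/4}).
\end{equation}
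At $\rho=0.5$ we have $\tau_0\approx0.436$ and $c\approx0.0035$. This accounts for the flatness at small $r$ seen in \cite{TK}.

We next determine the sign of $c$. By (\ref{eq:DT}), $\rho/(1-\rho)=2\{\varphi(\tau_0)/\tau_0-H(\tau_0)\}$, so $\tau_0$ decreases from $\infty$ to $0$ as $\rho$ runs from $0$ to $1$. The same equations give
\[
\frac{\tau_0^2}{1-\alpha_0}=\tau_0^2+\frac{2\tau_0\varphi(\tau_0)}{1-2H(\tau_0)}
=1+\tau_0^2\,\frac{\int_0^1(1-s^2)e^{-\tau_0^2s^2/2}\,ds}{\int_0^1e^{-\tau_0^2s^2/2}\,ds}.
\]
The last ratio increases with $\tau_0$, because its derivative in $\tau_0^2$ is half the variance of $s^2$ under the normalized weight. The whole expression thus increases from $1$ to $\infty$ and equals $3$ exactly once. This defines a density $\rho_c$ such that $c<0$ for $\rho<\rho_c$ and $c>0$ for $\rho>\rho_c$. Numerically,
\[
\rho_c\approx0.027,\qquad \alpha_0(\rho_c)\approx0.130,\qquad \tau_0(\rho_c)\approx1.615 .
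\]

\begin{corollary}\label{co:range}
Fix $\rho$. Let $R$ range over all symmetric matrices, of any size, with unit diagonal and $\|R-I\|\le r$. As $r\to0$,
\begin{align*}
\inf_R\alpha(R)&=\alpha_0+\min\{c(\rho),0\}\,r^4+O(r^{17/4}),\\
\sup_R\alpha(R)&=\alpha_0+r^4\max_{0\le t\le1}\Bigl\{\max\{c(\rho),0\}\,t+\frac{\alpha_0^3\tau_0^2}4\,t(1-t)\Bigr\}+O(r^{17/4}).
\end{align*}
For $\rho<\rho_c$, the pairwise model attains the infimum to this accuracy, and its threshold is strictly below $\alpha_0$ for all sufficiently small $r>0$.
\end{corollary}

\begin{IEEEproof}
The numbers $t_i=r^{-2}\sum_{j\ne i}R_{ij}^2$ lie in $[0,1]$. If $t=\av{t_i}$, then
\[
0\le\Delta\le tr^4,\qquad 0\le V\le\alpha_0^2\,t(1-t)r^4 .
\]
Theorem~\ref{th:weak} therefore bounds $\alpha(R)$ by the two stated expressions. The lower one is attained by the identity or by (\ref{eq:pair}).

For the upper one, leave a fraction $1-t$ of the coordinates uncorrelated, with $t$ rational. On the others use blocks $\left(\begin{smallmatrix}I&r\mathcal H\\ r\mathcal H^T&I\end{smallmatrix}\right)$, where $\mathcal H$ is an orthonormal Hadamard matrix of order $m$. Then $V=\alpha_0^2t(1-t)r^4$ and $\Delta=tr^4/m$. Take $m=1$ if $c\ge0$, and let $m\to\infty$ otherwise.
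\end{IEEEproof}

For a fixed block size the error term can be absorbed, and the comparison with $\alpha_0$ becomes exact.

\begin{corollary}\label{co:local}
Let $\rho>\rho_c$ and $w\ge2$. There is $r_1(\rho,w)>0$ such that $\alpha(R_B)>\alpha_0$ for every symmetric $w$-by-$w$ matrix $R_B$ that satisfies $\|R_B-I\|\le r_1$ and is not a multiple of the identity.
\end{corollary}

\begin{IEEEproof}
Rescale $R_B$ so that $\Tr R_B=w$, and let $r=\|R_B-I\|$, which is positive and $O(r_1)$. The squared entries of $R_B-I$ sum to at least $r^2$. If the off-diagonal entries contribute at least $r^2/2$, then $\Delta\ge r^4/(4w^3)$. Otherwise the diagonal entries have variance at least $r^2/(2w)$, and $\sqrt V\ge r/\sqrt{2w}-r^2$. Since $c(\rho)>0$, in either case the main terms of Theorem~\ref{th:weak} exceed the error for small $r$.
\end{IEEEproof}

\section{Summary and Discussion}\label{sec:sum}

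For signals with equiprobable signs, we determined how much can be gained by breaking rotational symmetry in two regimes. As $\rho\to1$, no matrix improves the leading term of $1-\alpha_0$. Under weak correlation with unit diagonal, the deviation is at most of fourth order. A gain of that order exists only below $\rho_c$, where the pairwise model of \cite{TK} gives the largest one.

We have not shown that $\alpha_*(\rho)=\alpha_0(\rho)$ at any fixed density. Theorem~\ref{th:dense} leaves a gap of order $(1-\rho)^3$, and the radius in Corollary~\ref{co:local} depends on the block size. Corollary~\ref{co:range} shows that equality fails for every $\rho<\rho_c$. Whether it holds on some interval of high densities remains open.

\end{document}
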